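# Local Shrinkage Approaches the Best Diffusion LMS over Bounded-Degree Multitask Networks with Long Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multitask network, the accuracy of diffusion LMS depends on a combination matrix whose best value is determined by the unknown tasks. We show that, for long filters, knowledge of the tasks is almost unnecessary. Every node runs non-cooperative LMS and applies singular value shrinkage to the iterates relayed from a fixed set of nearby nodes. Suppose that the regressors are white and independent, that the nodes have the same regressor statistics and the same known noise power, and that the step-size is small. Take any network with neighborhoods of size at most $d$, and any tasks. The steady-state mean-square deviation (MSD) then exceeds that of adapt-then-combine diffusion LMS with the best fixed combination matrix by at most a fraction of the non-cooperative MSD. For fixed $d$, this fraction tends to zero as the filter length $L$ grows, uniformly in the tasks and in the number of nodes. If a fixed factor $1+\delta$ is allowed, the fraction is $O(d/\sqrt L)$ on planar networks and $O(d/L)$ on trees and on a family of ribbon networks. On the latter, with Gaussian noise, the order $d/L$ is optimal among rules that see one non-cooperative iterate per node. The proof rests on a locality theorem for diffusion LMS, obtained from a divisible sandpile.

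## I. Introduction

Diffusion strategies allow a network to learn from streaming data by alternating local updates with averaging over neighborhoods [2], [3]. When all nodes seek the same parameter vector, averaging reduces the noise and introduces no bias. When their tasks differ, the combination matrix must balance the two effects.

Chen, Richard and Sayed [1] quantified this balance for a given matrix. They noted that their criterion is hard to use for selecting the weights, and proposed an adaptive rule based on inverse squared distances between iterates. Their work leaves a basic question open. *Can a network that knows nothing about its tasks perform as well as it would with the combination matrix that is best for those tasks?*

Existing guarantees assume some structure. The clustering schemes of [4]–[6] address groups of identical tasks, and the analyses in [5], [6] keep distinct tasks apart as the step-size decreases. The strategies of [7]–[9] are given the clusters or a weighted task graph. Wan and Vlaski [10] assume that the tasks are drawn from a Gauss–Markov field. They estimate its Laplacian from inverse Gram matrices of non-cooperative iterates, and compare with the strategy that uses the true Laplacian.

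In centralized statistics, Duan and Wang [11] adapt to clustered or low-rank tasks. The Efron–Morris estimator [12] competes with all linear combinations of $N$ noisy vectors when their dimension $L$ is much larger than $N$; see [13]. For many tasks, Blanchard, Fermanian and Marienwald [14] point out that the full Gram matrix appears out of reach, and they use an oracle that knows which tasks lie near the target.

This paper answers the question for long filters over bounded-degree networks with a uniform data profile. The tasks are arbitrary deterministic vectors, and $N$ may be arbitrarily large compared with $L$. The benchmark is adapt-then-combine (ATC) diffusion with any fixed left-stochastic matrix. It therefore includes oracle clustering, oracle Laplacian weights, and asymmetric weights that cancel bias by interpolation. The guarantee concerns the steady state at small step-sizes. Its additive loss is measured relative to the non-cooperative MSD.

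The main step is a locality theorem. With step-size $\mu$, diffusion can carry information over a number of hops of order $1/\mu$. Truncating its response creates a bias that grows with the distances between the tasks, which are not bounded here. We show that its MSD can nevertheless be reproduced, up to any prescribed fraction of the non-cooperative MSD, by combining non-cooperative iterates within a radius that depends only on that fraction and on the degree. Each node then has few weights to learn, and a rule of Efron–Morris type learns them. We also prove a lower bound, and treat colored regressors and unequal noise powers with explicit extra factors.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The order $\preceq$ is the semidefinite order, and $e_k$ is the $k$-th basis vector. The neighborhood $\mathcal N_k$ includes $k$, and $d=\max_k|\mathcal N_k|$. A matrix indexed by nodes has *range* $h$ if its $(k,\ell)$ entry vanishes whenever $k$ and $\ell$ are more than $h$ hops apart. The letter $c$ denotes positive absolute constants whose values may change.

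## II. Multitask problems and the best diffusion strategy

### A. Modeling assumptions

The network is an undirected graph with $N$ nodes. Node $k$ observes
$$d_k(n)=x_k^\top(n)\,w_k^\star+z_k(n),\qquad w_k^\star\in\mathbb R^L .$$
The tasks $w_k^\star$ are arbitrary. They form the rows of the $N\times L$ matrix $W^\star$.

**Assumption 1 (Independent data).** The variables $x_k(n)$ and $z_k(n)$ are mutually independent over $k$ and $n$. The regressors have a common zero-mean law with finite fourth moments and covariance $R\succ0$. The variables $z_k(n)/\sigma_{z,k}$ have a common law with zero mean and unit variance, where $\sigma_{z,k}>0$. ∎

This assumption holds throughout. Initial iterates are deterministic, and $\mu\lambda_{\max}(R)<1$. Put
$$\nu_k=\frac{\mu\sigma_{z,k}^2L}{2},\quad D=\operatorname{diag}\{\nu_k\},\quad \nu=\max_k\nu_k,\quad \kappa=\frac{\nu}{\min_k\nu_k},\quad \chi=\frac{\lambda_{\max}(R)}{\lambda_{\min}(R)} .$$
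The data profile is called *uniform* if $\kappa=\chi=1$.

### B. Diffusion LMS and non-cooperative LMS

Let $A=[a_{\ell k}]$ be a nonnegative matrix of range one whose columns sum to one. ATC diffusion LMS is the recursion
$$w_k(n+1)=\sum_{\ell\in\mathcal N_k}a_{\ell k}\Big(w_\ell(n)+\mu\,x_\ell(n)\big[d_\ell(n)-x_\ell^\top(n)w_\ell(n)\big]\Big).\tag{1}$$
Define
$$\mathrm{MSD}(A)=\liminf_{n\to\infty}\frac1N\sum_k\mathbb E\|w_k(n)-w_k^\star\|^2,\qquad \mathrm{MSD}^\star=\inf_A\mathrm{MSD}(A).$$
The infimum is taken with full knowledge of the tasks and of $\mu$.

For $A=I$ we obtain non-cooperative LMS, whose iterates we denote by $u_k(n)$. To first order in $\mu$, its MSD at node $k$ is $\nu_k$. All strategies are compared at the same step-size. The proposed one uses a single snapshot of the $u_k(n)$, so it gains nothing from averaging over a longer time.

## III. Performance analysis: diffusion LMS versus local combinations

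Suppose that a deterministic $N\times N$ matrix $F$ combines independent unbiased estimates of the tasks with mean-square errors $\nu_k$. The total error is
$$\mathcal R(F)=\|(I-F)W^\star\|_F^2+\|FD^{1/2}\|_F^2 .\tag{2}$$
For a set of nodes $\mathcal B\ni k$, let $\zeta_k(\mathcal B)$ be the smallest contribution of row $k$ to (2), over all real rows supported on $\mathcal B$. This section bounds $\sum_k\zeta_k(\mathcal B_k)$ in terms of $\mathrm{MSD}(A)$, for small sets $\mathcal B_k$ that do not depend on $A$.

### A. Mean and mean-square error behavior

Fix $A$ and set $P=A^\top$. Rotate the coordinates so that $R=\operatorname{diag}\{\lambda_i\}$, and let $y_i$ be the $i$-th column of $W^\star$. Define
$$\gamma_i=\mu\lambda_i,\qquad \rho_i=1-\gamma_i,\qquad E_i=(I-\rho_iP)^{-1}(I-P).$$
Let $\gamma,\rho,E$ be the same quantities for $\lambda_{\max}(R)$. Finally, put
$$M=I-E=\gamma\sum_{j\ge0}\rho^jP^{j+1},\qquad \mathcal V=2\gamma\sum_{j\ge0}\rho^{2j}\|P^{j+1}D^{1/2}\|_F^2 .$$
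The next lemma is a one-sided form of the bias–variance analysis in [1]. It involves no small step-size approximation.

**Lemma 1 (Bias and variance).** We have $N\,\mathrm{MSD}(A)\ge\sum_i\|E_iy_i\|^2+\mathcal V/\chi$.

*Proof.* Stack the iterates as the rows of $W(n)$. Then (1) reads
$$W(n+1)=P\big[W(n)-\mu(W(n)-W^\star)R+\mu\,\Xi(n)\big],$$
where row $k$ of $\Xi(n)$ is the transpose of $x_kz_k-(x_kx_k^\top-R)(w_k(n)-w_k^\star)$. Given the past, these rows are independent and centered, with covariances at least $\sigma_{z,k}^2R$.

The mean of column $i$ of $W(n)$ tends to $y_i-E_iy_i$. Its fluctuation is the sum over $j<n$ of the uncorrelated terms $\mu\rho_i^jP^{j+1}\Xi(n-1-j)e_i$. The lower limit of its total variance is therefore at least
$$\frac{2\gamma_i}{L}\sum_{j\ge0}\rho_i^{2j}\|P^{j+1}D^{1/2}\|_F^2\ \ge\ \frac{\mathcal V}{\chi L}.$$
Summing over $i$ proves the lemma. ∎

### B. Comparison with combinations of non-cooperative iterates

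A natural choice in (2) is $F=M$. For asymmetric weights, however, $M$ can have large singular values, and these must be damped. Set $\theta=0$ if $A$ is doubly stochastic and $\theta=1$ otherwise, and define
$$G=(I+\theta MM^\top)^{1/2},\qquad \omega(A)=\kappa^\theta\chi^2 .$$
In both cases,
$$\|G^{-1}\|\le1,\qquad\|G^{-1}M\|\le1 .\tag{3}$$
For a uniform profile, $\omega(A)=1$ for every $A$.

**Lemma 2 (Variance comparison).** We have $\|(I-G^{-2}E)D^{1/2}\|_F^2\le\kappa^\theta\,\mathcal V$.

*Proof.* Let $\theta=0$. Since $\|P\|\le1$, the sequence $s_j=\|P^{j+1}D^{1/2}\|_F^2$ is nonincreasing. Convexity and the stochastic ordering of geometric laws give
$$\|MD^{1/2}\|_F^2\le(1-\rho)\sum_j\rho^js_j\le(1-\rho^2)\sum_j\rho^{2j}s_j\le\mathcal V .$$

Now let $\theta=1$. The matrix $\Sigma=(1-\rho^2)\sum_j\rho^{2j}P^{j+1}(P^{j+1})^\top$ is positive semidefinite and satisfies
$$\Sigma=\rho^2P\Sigma P^\top+(1-\rho^2)PP^\top .$$
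Multiply on the left by $\gamma(I-\rho P)^{-1}=\gamma I+\rho M$, and on the right by its transpose. Since $(\gamma I+\rho M)P=M$, the terms $\rho^2M\Sigma M^\top$ cancel. Dividing by $\gamma$ leaves
$$(1+\rho)MM^\top=\gamma\Sigma+\rho\,(M\Sigma+\Sigma M^\top).$$

Let $M=\sum_i\sigma_il_ir_i^\top$ be a full singular value decomposition. Evaluate the last identity at $l_i$, and use $2r_i^\top\Sigma l_i\le l_i^\top\Sigma l_i+r_i^\top\Sigma r_i$. This gives
$$(1+\rho)\sigma_i^2\le\gamma\,l_i^\top\Sigma l_i+\rho\sigma_i\,(l_i^\top\Sigma l_i+r_i^\top\Sigma r_i).\tag{4}$$
On the other hand,
$$l_i^\top(I-G^{-2}E)=\frac{\sigma_i^2l_i^\top+\sigma_ir_i^\top}{1+\sigma_i^2}.$$
The squared norm of this row is at most $\sigma_i^2\alpha_i$, where $\alpha_i=(1+\sigma_i)^2/(1+\sigma_i^2)^2$.

Since $\alpha_i\le2/(1+\sigma_i^2)$, we have $\alpha_i\le2$ and $\sigma_i\alpha_i\le1$. Multiplying (4) by $\alpha_i$ and summing yields
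$$\|I-G^{-2}E\|_F^2\le\frac{2\gamma+2\rho}{1+\rho}\operatorname{tr}\Sigma=2\gamma\sum_j\rho^{2j}\|P^{j+1}\|_F^2\le\frac{\mathcal V}{\min_k\nu_k}.$$
The claim follows from $D\preceq\nu I$. ∎

The next lemma allows the combination to be modified in a few directions, at a cost that does not involve the tasks.

**Lemma 3 (Cost of a modification).** For a symmetric matrix $0\preceq\Phi\preceq I$, let $F_\Phi=I-G^{-1}\Phi G^{-1}E$. Then
$$\mathcal R(F_\Phi)\le\omega(A)\,N\,\mathrm{MSD}(A)+12\,\nu\operatorname{tr}(I-\Phi).$$

*Proof.* Put $t_i=1-\gamma_i/\gamma$. The identity $I-\rho_iP=(I-\rho P)-\gamma t_iP$ gives $E=(I-t_iM)E_i$. By (3),
$$\|(I-F_\Phi)y_i\|\le(1+t_i)\|E_iy_i\|\le(2-1/\chi)\|E_iy_i\|\le\chi\|E_iy_i\|.$$
Also by (3), $\|F_\Phi\|\le3$, $\|F_I\|\le3$ and $\|F_\Phi-F_I\|_*\le2\operatorname{tr}(I-\Phi)$. Hence
$$\|F_\Phi D^{1/2}\|_F^2-\|F_ID^{1/2}\|_F^2=\operatorname{tr}\big[(F_\Phi-F_I)D(F_\Phi+F_I)^\top\big]\le12\,\nu\operatorname{tr}(I-\Phi).$$
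Lemmas 1 and 2 complete the proof. ∎

### C. Localization

We now choose $\Phi$ so that $F_\Phi$ is local. For any $N\times N$ matrix $Z$, put $X=Z(I-\rho P)$. Then $XM=\gamma ZP$ and $XE=Z(I-P)$. Define
$$Y=XG^2X^\top=XX^\top+\theta\,(\gamma ZP)(\gamma ZP)^\top .\tag{5}$$
Let $p$ be a polynomial such that $q(y)=1-yp(y)$ takes values in $[0,1]$ on the spectrum of $Y$, and choose
$$\Phi=GX^\top p(Y)XG .$$
The square matrices $(XG)(XG)^\top$ and $(XG)^\top(XG)$ have the same spectrum. It follows that $0\preceq\Phi\preceq I$ and
$$\operatorname{tr}(I-\Phi)=\operatorname{tr}q(Y),\qquad F_\Phi=I-X^\top p(Y)\,Z(I-P).\tag{6}$$

Every nonlocal factor has canceled in (6). It remains to find a local $Z$ for which $Y$ has moderate norm and few small eigenvalues. The usual polynomial approximation of an inverse [15] does not suffice, because the condition number of $I-\rho P$ can grow like $1/\mu$.

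We build $Z$ from a divisible sandpile [16], with a toppling step similar to the PageRank push of [17]. Every node starts its own pile of unit mass. The piles are coupled by a limit on the total mass at each site, which controls the spectral norm.

**Lemma 4 (Local preconditioner).** For each integer $m\ge2$, there is a matrix $Z$ of range $m-1$ such that $\|Y\|\le5dm$ and at most $5N/m$ eigenvalues of $Y$ are smaller than $1/4$.

*Proof.* For an entrywise nonnegative $Z$, put
$$\Pi=I-X=I-Z+\rho ZP,\qquad\Omega=\Pi+\gamma ZP=I-Z+ZP .$$
Call $Z$ *admissible* if:

1. $\Pi$ is entrywise nonnegative;
2. $\Pi_{k\ell}\ge1/m$ whenever $Z_{k\ell}>0$;
3. every column sum of $\Omega$ is at most $dm$.

The admissible set is closed and contains $0$. It is bounded because $\Pi\mathbf 1=\mathbf 1-\gamma Z\mathbf 1\ge0$. Choose an admissible $Z$ with the largest sum of entries.

*Range.* Let $\mathcal S_k$ be the support of row $k$ of $Z$. The rows of $\Pi$ sum to at most one, so $|\mathcal S_k|\le m$. Suppose that a connected component $\mathcal U$ of $\mathcal S_k$ does not contain $k$. No other node of $\mathcal S_k$ is adjacent to $\mathcal U$, so
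$$\sum_{\ell\in\mathcal U}\Pi_{k\ell}\le-(1-\rho)\sum_{\ell\in\mathcal U}Z_{k\ell}<0 ,$$
which is impossible. Thus $\mathcal S_k$ is empty, or it is connected and contains $k$. Therefore $Z$ has range $m-1$.

*Norm.* The matrix $\Omega$ is nonnegative, with row sums equal to one and column sums at most $dm$. Hence $\|\Omega\|\le\sqrt{dm}$. It dominates the nonnegative matrices $\Pi$ and $\gamma ZP$ entrywise. By (5),
$$\|Y\|\le(1+\sqrt{dm})^2+dm\le5dm .$$

*Small eigenvalues.* Call a node *saturated* if its column of $\Omega$ sums to $dm$, and *blocked* if its neighborhood contains a saturated node. The entries of $\Omega$ sum to $N$. Hence at most $N/(dm)$ nodes are saturated, and at most $N/m$ are blocked.

If $\ell$ is not blocked, then $\Pi_{k\ell}\le1/m$ for every $k$. Otherwise, increase $Z_{k\ell}$ slightly. The entry $\Pi_{k\ell}$ stays above $1/m$, and no other entry of $\Pi$ decreases. The column sums of $\Omega$ can increase only on $\mathcal N_\ell$, where they are below $dm$. The new matrix is admissible, which contradicts maximality.

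Write $\Pi=\Pi_1+\Pi_2$, where $\Pi_2$ consists of the blocked columns. Then $\|\Pi_1\|_F^2\le N/m$, so at most $4N/m$ singular values of $\Pi_1$ exceed $1/2$. Consider the vectors $y$ that are orthogonal to the corresponding right singular vectors and vanish on the blocked nodes. They form a subspace of codimension at most $5N/m$, on which $\|Xy\|\ge\|y\|/2$. Hence at most $5N/m$ singular values of $X$ are below $1/2$. Since $Y\succeq XX^\top$, the claim follows. ∎

We consider two choices of the sets $\mathcal B_k$. Both depend only on the graph.

- **Balls.** For an integer $m\ge2$, the set $\mathcal B_k$ contains the nodes within $h$ hops of $k$, where
$$h=4m\big\lceil\sqrt{5dm}\,\log_2(2\sqrt m)\big\rceil .\tag{7}$$
- **Patches.** The nodes are partitioned into connected patches, and $\mathcal B_k$ is the patch containing $k$. We write $\beta$ for the fraction of nodes that have a neighbor outside their patch.

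**Theorem 1 (Locality of diffusion LMS).** Under Assumption 1, for all tasks, all matrices $A$ and all $\mu<1/\lambda_{\max}(R)$,
$$\frac1N\sum_k\zeta_k(\mathcal B_k)\le\omega(A)\,\mathrm{MSD}(A)+\begin{cases}72\,\nu/m&\text{for balls,}\\ 12\,\beta\nu&\text{for patches.}\end{cases}$$

*Proof.* For balls, take $Z$ from Lemma 4. Let $t=h/(4m)$, let $T_t$ be the Chebyshev polynomial of degree $t$, and put
$$q(y)=\frac{T_t(\xi(y))^2}{T_t(\xi(0))^2},\qquad\xi(y)=\frac{5dm+1/4-2y}{5dm-1/4}.$$
Then $q(0)=1$ and $0\le q\le1$ on $[0,5dm]$. Since $\xi(0)\ge1+1/(10dm)$,
$$T_t(\xi(0))\ge\tfrac12\big(1+1/\sqrt{5dm}\big)^t\ge\tfrac12\,2^{t/\sqrt{5dm}}\ge\sqrt m .$$
Thus $q\le1/m$ on $[1/4,5dm]$, and Lemma 4 gives $\operatorname{tr}q(Y)\le6N/m$.

The matrices $X$ and $Z(I-P)$ have range $m$, the matrix $Y$ has range $2m$, and $p$ has degree $2t-1$. By (6), $F_\Phi$ has range $4mt=h$. Lemma 3 gives the bound.

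For patches, let $Z$ be the diagonal indicator of the nodes with $\mathcal N_k\subseteq\mathcal B_k$. Then $X$, $Y$ and $Z(I-P)$ are block diagonal with respect to the patches, and $Y$ has rank $(1-\beta)N$. Choose $p$ to interpolate $1/y$ at the nonzero eigenvalues of $Y$. Then $F_\Phi$ is block diagonal and $\operatorname{tr}q(Y)=\beta N$. Lemma 3 applies again. ∎

## IV. Weight selection via local shrinkage

The weights in Theorem 1 depend on $A$. The nodes need not find that matrix, since it is enough for them to approach $\zeta_k(\mathcal B_k)$.

### A. Algorithm

Assume that each node knows its noise power. Let $r\ge\max_k|\mathcal B_k|$, and suppose that
$$\eta:=\frac{5\,(\sqrt r+2\sqrt{\log L})}{\sqrt L}\le\frac12 .\tag{8}$$
Put $\tau=1+\eta$ and $\varphi(s)=\max\{0,1-\tau/s\}$, with $\varphi(0)=0$.

> **Algorithm 1: LMS with local shrinkage.** Each node $k$ proceeds as follows.
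>
> 1. Update $u_k(n)$ by non-cooperative LMS.
> 2. Collect the vectors $u_\ell(n)/\sqrt{\nu_\ell}$, $\ell\in\mathcal B_k$, as the rows of a matrix $U$.
> 3. Output $\widehat w_k^\top(n)=\sqrt{\nu_k}\;e_k^\top\varphi(UU^\top)\,U$.

Step 3 is a positive-part Efron–Morris rule [12] with a raised threshold. It is also a matrix counterpart of the inverse-square rule of [1]. When all eigenvalues of $UU^\top$ exceed $\tau$, it reads
$$\widehat w_k=u_k-\tau\nu_k\,u_k^\perp/\|u_k^\perp\|^2,$$
where $u_k^\perp$ is the component of $u_k$ orthogonal to the other collected iterates.

Since $s(1-\varphi(s))^2\le\tau$, every realization satisfies
$$\|\widehat w_k(n)-u_k(n)\|^2\le\tau\nu_k .\tag{9}$$
The output therefore stays close to non-cooperative LMS at all times, including transients.

The output is not fed back, so a snapshot may be relayed over several iterations. One broadcast of an $L$-vector per node and iteration then suffices, at the cost of latency. A node stores $O(rL)$ numbers and spends $O(r^2L)$ operations per output.

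### B. Mean-square error behavior analysis

Define
$$\mathrm{MSD}_k^{\rm loc}=\limsup_{n\to\infty}\mathbb E\|\widehat w_k(n)-w_k^\star\|^2,\qquad\mathrm{MSD}^{\rm loc}=\frac1N\sum_k\mathrm{MSD}_k^{\rm loc}.$$
Asymptotic normality of LMS is well known; see, for example, [5]. We need the following form.

**Lemma 5 (Gaussian approximation).** For every $\epsilon>0$, there is $\mu_0>0$, depending only on $\epsilon$, $L$ and the two laws in Assumption 1, with the following property. If $\mu\le\mu_0$ and $n$ is large enough, then $(u_k(n)-w_k^\star)/\sqrt{\nu_k}$ can be coupled with a $\mathcal N(0,I/L)$ vector so that their mean-square distance is at most $\epsilon$.

*Proof.* Omit the index $k$ and put $v=u-w^\star$. Then
$$\mathbb E\|v(n+1)\|^2\le\big(1-2\mu\lambda_{\min}+\mu^2\mathbb E\|x\|^4\big)\mathbb E\|v(n)\|^2+\mu^2\sigma_z^2\operatorname{tr}R ,$$
so $\limsup_n\mathbb E\|v(n)\|^2=O(\mu\sigma_z^2)$.

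Let $v^\circ(n+1)=(I-\mu R)v^\circ(n)+\mu x(n)z(n)$, with $v^\circ(0)=0$. The difference $v-v^\circ$ follows the same linear recursion, driven by the martingale difference $-\mu(xx^\top-R)v$. Hence
$$\limsup_n\mathbb E\|v(n)-v^\circ(n)\|^2=O(\mu^2\sigma_z^2).$$

As $n\to\infty$, the law and second moments of $v^\circ(n)$ converge to those of $\mu\sum_{j\ge0}(I-\mu R)^jx(j)z(j)$. This sum has covariance $\mu\sigma_z^2(2I-\mu R)^{-1}$. After division by $\sqrt{\nu_k}$, it is a sum of i.i.d. vectors with matrix coefficients of norm $O(\sqrt\mu)$, whose squared norms have a bounded sum. By Lindeberg's theorem, it converges in law to $\mathcal N(0,I/L)$ as $\mu\to0$. Its second moments converge too. Together these give convergence in quadratic Wasserstein distance. ∎

**Lemma 6 (Learning the local weights).** Assume (8), and let $\mu\le\mu_0$, where $\mu_0$ is given by Lemma 5 with $\epsilon=L^{-3}$. Then, at every node,
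$$\mathrm{MSD}_k^{\rm loc}\le(1+\eta)\,\zeta_k(\mathcal B_k)+c\,\eta^2\nu_k .\tag{10}$$
If $\mathcal B_k=\mathcal B$ for all $k\in\mathcal B$, then also
$$\sum_{k\in\mathcal B}\mathrm{MSD}_k^{\rm loc}\le(1+c\kappa\eta)\sum_{k\in\mathcal B}\zeta_k(\mathcal B)+c\,|\mathcal B|\,\nu/L .\tag{11}$$

*Proof.* Fix $\mathcal B=\mathcal B_k$ and a large $n$. Write $U=\bar W+H$, where $\bar W$ has rows $w_\ell^\star/\sqrt{\nu_\ell}$. Put
$$K=\bar W\bar W^\top,\qquad\Lambda=I+K,\qquad F^\circ=I-\Lambda^{-1}.$$
Completing the square gives, for every vector $f$,
$$\|K^{1/2}(f-e_k)\|^2+\|f\|^2=F^\circ_{kk}+\|\Lambda^{1/2}(f-F^\circ e_k)\|^2 .\tag{12}$$
In particular, $\zeta_k(\mathcal B)=\nu_kF^\circ_{kk}$.

*A likely event.* Write $\bar W=K^{1/2}V$, where $V$ has orthonormal rows. Let $\Gamma$ be the matrix obtained by stacking $V$ over $H$. We claim that
$$\|\Gamma\Gamma^\top-I\|\le\eta\tag{13}$$
with probability at least $1-19L^{-2}$.

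We use the following bound [18, Theorem II.13]. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie between $\sqrt b-\sqrt a-t$ and $\sqrt b+\sqrt a+t$, each side failing with probability at most $e^{-t^2/2}$.

The rows of $H$ are independent. By Lemma 5, we can couple $H$ with a matrix $H_0$ of independent $\mathcal N(0,1/L)$ entries. Take $t=2\sqrt{\log L}$ and $\varrho=\eta/5$. Except with probability $3L^{-2}$, the singular values of $H_0$ lie in $[1-\varrho,1+\varrho]$ and $\|H_0V^\top\|\le2\varrho$. By Markov's inequality, $\|H-H_0\|_F\le\varrho/4$ except with probability $16L^{-2}$. On these events,
$$\|\Gamma\Gamma^\top-I\|\le\|HV^\top\|+\|HH^\top-I\|\le\tfrac94\varrho+\tfrac52\varrho+\tfrac{25}{16}\varrho^2\le5\varrho .$$
This proves the claim. By (9), the coupling, and the Cauchy–Schwarz inequality applied to the Gaussian row, the failure of (13) contributes at most $c\nu_k/L$ to the mean-square error of node $k$.

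*The error on this event.* Let $S=UU^\top$ and $\Delta=\varphi(S)-F^\circ$. For every $f$, including one that depends on the data,
$$f^\top U-e_k^\top\bar W=\big[(f-e_k)^\top K^{1/2},\ f^\top\big]\,\Gamma .$$
Thus (12) and (13) imply
$$\|\widehat w_k-w_k^\star\|^2\le(1+\eta)\,\nu_k\big(F^\circ_{kk}+\|\Lambda^{1/2}\Delta e_k\|^2\big).\tag{14}$$

Since $U=[K^{1/2},I]\,\Gamma$, we have $(1-\eta)\Lambda\preceq S\preceq\tau\Lambda$. Put $b=\tau/(1-\eta)$. Then
$$\Lambda^{-1}\preceq\tau S^{-1}\preceq b\Lambda^{-1}\preceq bI .$$
For $0\le y\le b$, we have $y/b\le\min\{1,y\}\le y$. Applying this to the eigenvalues of $\tau S^{-1}$ gives
$$b^{-1}\Lambda^{-1}\preceq I-\varphi(S)\preceq b\Lambda^{-1}.$$
Consequently,
$$\|\Delta\|\le\|\Lambda^{1/2}\Delta\|\le\|\Lambda^{1/2}\Delta\Lambda^{1/2}\|\le b-1\le4\eta .$$
Together with (14) and $\eta^2\ge1/L$, this proves (10).

*Summing over a patch.* The inequality $S\preceq\tau\Lambda$ and monotonicity of ordered eigenvalues give $\operatorname{tr}\varphi(S)\le\operatorname{tr}F^\circ$. Both matrices are positive semidefinite, so $\|\Delta\|_*\le2\operatorname{tr}F^\circ$. Moreover, at most $2\operatorname{tr}F^\circ$ eigenvalues of $\Lambda$ exceed $2$. Splitting the spectrum of $\Lambda$ at $2$ yields
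$$\|\Lambda^{1/2}\Delta\|_F^2\le2\|\Delta\|\,\|\Delta\|_*+2(4\eta)^2\operatorname{tr}F^\circ\le32\,\eta\operatorname{tr}F^\circ .$$
Sum (14) over $k\in\mathcal B$ and use $\nu\operatorname{tr}F^\circ\le\kappa\sum_k\zeta_k(\mathcal B)$. This proves (11). ∎

**Theorem 2 (Local shrinkage vs. every combination matrix).** Let Assumption 1 and condition (8) hold, with known noise powers. There is $\mu_0>0$, independent of the network and of the tasks, such that the following statements hold for all $\mu\le\mu_0$, all tasks and all matrices $A$.

(a) With balls,
$$\mathrm{MSD}^{\rm loc}\le(1+\eta)\big[\omega(A)\,\mathrm{MSD}(A)+72\,\nu/m\big]+c\,\eta^2\nu .$$

(b) With patches,
$$\mathrm{MSD}^{\rm loc}\le(1+c\kappa\eta)\big[\omega(A)\,\mathrm{MSD}(A)+12\,\beta\nu\big]+c\,\nu/L .$$

(c) In both cases, $\mathrm{MSD}_k^{\rm loc}\le(1+c\eta)\,\nu_k$ at every node.

*Proof.* Combine Theorem 1 with (10) for (a), and with (11) for (b). For (c), use (10) and $\zeta_k(\mathcal B_k)\le\nu_k$. ∎

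**Corollary 1 (Price of not knowing the tasks).** Assume a uniform data profile, a known noise power and $\mu\le\mu_0$. The sets $\mathcal B_k$ can be chosen without reference to the tasks so that the following bounds hold for every $N$ and all tasks.

(i) On any network, if $L\ge L_0(d)$, then
$$\mathrm{MSD}^{\rm loc}\le\mathrm{MSD}^\star+C_d\,\nu\Big(\frac{\log\log L}{\log L}\Big)^{2/3},$$
where $C_d$ depends only on $d$.

(ii) On a planar or unit-disk network, if $0<\delta<1$ and $L\ge L_0(\delta)$, then
$$\mathrm{MSD}^{\rm loc}\le(1+\delta)\,\mathrm{MSD}^\star+\frac{c\,d\,\nu}{\delta\sqrt L}.$$

(iii) On a tree, under the same conditions on $\delta$ and $L$,
$$\mathrm{MSD}^{\rm loc}\le(1+\delta)\,\mathrm{MSD}^\star+\frac{c\,d\,\nu}{\delta^2L}.$$

*Proof.* For (i), we may assume $d\ge2$. A ball of radius $h$ has at most $d^h$ nodes. Take $r=\sqrt L$, and take the largest $m$ for which (7) gives $d^h\le r$. Then $1/m=O_d\big((\log\log L/\log L)^{2/3}\big)$ and $\eta=O(L^{-1/4})$. By Lemma 5, $\mathrm{MSD}^\star\le\mathrm{MSD}(I)\le2\nu$. The factor $1+\eta$ in Theorem 2(a) can thus be absorbed into the additive term.

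For (ii) and (iii), take $r=\lfloor c_0\delta^2L\rfloor$. If the absolute constant $c_0$ is small and $L\ge L_0(\delta)$, then (8) holds and the factor in Theorem 2(b) is at most $1+\delta$. It remains to bound $\beta$.

In a rooted tree, repeatedly delete a lowest node whose remaining subtree has more than $r$ nodes. At most $N/r$ deletions leave components of size at most $r$. In a planar graph, $cN/\sqrt r$ deletions achieve the same [19]. Making each deleted node a patch of its own gives $\beta\le d/r$ and $\beta\le cd/\sqrt r$, respectively.

In a unit-disk graph, cut the plane by a randomly shifted square grid of side $s\ge1$. Each square holds at most $cds^2$ nodes, and the expected value of $\beta$ is at most $4/s$. Splitting the squares into connected components does not change $\beta$. Some partition therefore has $\beta\le c\sqrt{d/r}$, a bound that is trivial if $r$ is too small to allow $s\ge1$. ∎

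### C. A lower bound

The additive term cannot be removed, even if any constant factor is allowed in front of $\mathrm{MSD}^\star$. For integers $1\le q\le L$ and $Q\ge3$, define a *ribbon network* as follows. Take $q+1$ rings of $Q$ nodes each. At each of the $Q$ positions, add $q+1$ hubs, and join each hub to the node at that position in every ring. This network has $d=q+4$, and half of its nodes are hubs.

Patches made of consecutive positions give $\beta\le cq/r$. Hence the bound of Corollary 1(iii) also holds on ribbons. The next theorem shows that its order $d\nu/L$ is optimal there.

**Theorem 3 (Unavoidable loss).** Consider a ribbon network with a uniform data profile and Gaussian noise, and let $\mu$ be sufficiently small. For every estimator that is a function of $u_1(n),\dots,u_N(n)$, even a centralized one, there are tasks for which
$$\mathrm{MSD}^\star\le\frac{2\nu}{Q}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1N\sum_k\mathbb E\|\widehat w_k(n)-w_k^\star\|^2\ge\frac{c\,q\,\nu}{L}.$$

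*Proof.* Let $s^2=\nu/L$. In the span of the first $q$ coordinates, fix a simplex containing the cube $[-s,s]^q$. Give all nodes of the $i$-th ring the $i$-th vertex as their task. Draw the hub tasks independently and uniformly from $\{-s,s\}^q$.

*The benchmark.* Let each ring node give weight $1/3$ to itself and to its two ring neighbors. Let each hub weight its ring neighbors by the barycentric coordinates of its task. Each ring then runs single-task ATC with a primitive doubly stochastic matrix. For a uniform profile, the steady-state MSD of this strategy at each node is $(1+o(1))\nu/Q$ as $\mu\to0$ [3]. One adaptation step adds at most $O(\mu^2)$ to this value. The error of a hub is a convex combination of these adapted errors. Thus $\mathrm{MSD}^\star\le2\nu/Q$ for small $\mu$.

*The estimator.* Given its regressors, the iterate of a hub is Gaussian. Its mean is $\Psi u_k(0)+(I-\Psi)w_k^\star$, where $\Psi$ is the product of the matrices $I-\mu x_kx_k^\top$. Its covariance $\Theta$ does not depend on the task. For small $\mu$, we have $\Psi\to0$ in probability as $n\to\infty$.

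Apply Lemma 5 with zero initial error. As $n\to\infty$ and then $\mu\to0$, the characteristic functions satisfy
$$\mathbb E\exp\big(-y^\top\Theta y/(2s^2)\big)\to\exp(-\|y\|^2/2)\qquad\text{for every }y .$$
By the continuity theorem for Laplace transforms and polarization, $\Theta/s^2\to I$ in probability. Hence, for small $\mu$ and large $n$, the event
$$\|\Psi\|\le1/2,\qquad\Theta\succeq s^2I/2$$
has probability at least $1/2$.

Fix one random sign of one hub. Reveal all regressors and all other signs to the estimator. On the event above, the two remaining hypotheses are Gaussian laws with equal covariance and Mahalanobis distance at most $3\sqrt2$. Every test between them errs with probability at least $c$, and an estimate with the wrong sign incurs a squared error of at least $s^2$.

Summing over the $q$ signs of each of the $N/2$ hubs shows that the network error, averaged over the tasks, is at least $cqs^2$ for all large $n$. There are finitely many task configurations, so one of them satisfies the claim. ∎

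## V. Examples and extensions

### A. Tasks on a circle

Algorithm 1 can be much better than the benchmark. Assume a uniform profile and a connected network small enough to form one patch. Much as in the first experiment of [1], place the tasks at equal spacing on a circle of radius $t$, here centered at the origin. The matrix $K$ has rank at most two, so (11) gives
$$\mathrm{MSD}^{\rm loc}\le(1+c\eta)\frac{2\nu}{N}+\frac{c\nu}{L}\qquad\text{for every }t .$$

In contrast, $\liminf_{t\to\infty}\mathrm{MSD}^\star\ge\nu$. To see this, take matrices whose MSD stays bounded as $t\to\infty$. Lemma 1 forces $(I-M)W^\star/t\to0$. The matrix $M$ is stochastic and the tasks are distinct extreme points, so $M\to I$. Lemmas 1 and 2 then give $\mathrm{MSD}(A)\ge\nu-o(1)$.

### B. Colored regressors

If $R$ is known, the factor $\chi^2$ can be brought arbitrarily close to one. Split its eigenvalues into $J\le1+\log\chi/\log(1+\delta)$ bands, each with spread at most $1+\delta$. Run Steps 2 and 3 separately in each band of dimension $L'\ge\delta L/J$, with $L'$ in place of $L$ and $\nu_kL'/L$ in place of $\nu_k$.

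Lemma 1 was proved column by column, and Lemma 5 is preserved by projection. Theorem 2 therefore holds in each such band that satisfies (8), with $1+\delta$ in place of $\chi$. The other bands have total dimension at most $\delta L$. Leaving them uncombined adds at most $2\delta\nu$ to the MSD for small $\mu$.

### C. Measurement exchange

Suppose that the regressors are white, that (1) also includes the measurement exchange matrix $C$ of [1], and that $A$ and $C$ are both doubly stochastic. Replace $P^{j+1}$ by $P^{j+1}C^\top$ in $M$ and $\mathcal V$, and set $E_i=E=I-M$.

Given the past, the measurement noise is still uncorrelated with the rest of the gradient noise, so Lemma 1 holds. Lemmas 2 and 3 hold with $\theta=0$. The last factor in (6) becomes $X-\gamma ZPC^\top$, whose range is larger by one. Theorems 1 and 2 thus remain valid with $\omega=1$, provided that $h$ is increased by one and $\beta$ counts the nodes within two hops of another patch.

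## VI. Conclusion and perspectives

For long filters, small step-sizes and a uniform data profile, a bounded-degree network needs no model of its tasks to approach the steady-state performance of the best fixed combination matrix. Up to a small fraction of the non-cooperative MSD, the gain offered by diffusion is already available within a bounded number of hops. The corresponding weights can be learned from one snapshot of non-cooperative iterates.

The loss has the optimal order on ribbon networks. We do not know whether the planar rate is optimal, and the rate proved for general graphs is only logarithmic. The constants have not been optimized, and condition (8) requires long filters. It also remains open whether the same guarantee can be obtained without relaying, or when the regressor covariances differ across nodes.
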